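\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sketch}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde O}
\newcommand{\MadSketch}{\textsc{MAD-Sketch}}
\newcommand{\Sketch}{\textsc{Sketch-Prop}}
\newcommand{\Screen}{\textsc{Screen-Prop}}

\title{Which Losses Let Graph-based Semi-Supervised Learning\\ Scale to Many Labels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the squared loss, label propagation can be run on count-min sketches, so that a node needs space logarithmic in the number of labels $m$. Talukdar and Cohen, who showed this, asked whether the idea extends to other losses. We give an exact answer for every even convex edge loss $\phi$ that is strictly convex near zero. If $\phi'(t)=ct+O(t^2)$ for some $c>0$, then on every graph the scores of a node can be stored in $O(\log m)$ space at any fixed accuracy. For smooth losses of this kind, the count-min guarantee survives with only a constant-factor increase in width, although propagation is nonlinear. For every other loss, propagation can simulate majority gates, and any sketch with error below $1/4$ needs $\Omega(m)$ bits per node. Thus $t^2+|t|^3$ can be sketched, while $t^2+|t|^{2.99}$ and all $p$-Laplacians with $1<p<\infty$, $p\neq2$, cannot. Under the Strong Exponential Time Hypothesis, finding top labels for these losses takes time essentially linear in $m$ per edge. The same time bound holds for measure propagation, the method that Talukdar and Cohen named in their question.
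\end{abstract}

\section{Introduction}

In graph-based semi-supervised learning (SSL), a few seed nodes carry labels, and the other nodes receive scores that vary as little as possible across edges \cite{zhu,mad}. Each node has one score per label. With $m$ labels and $|E|$ edges, the direct method therefore takes $m$ words per node and at least $m|E|$ time. Talukdar and Cohen \cite{tc} reduced the factor $m$ to $\log m$. Their algorithm, \MadSketch, hashes the labels into a few buckets, propagates the buckets, and reads the scores back from the resulting count-min sketch.

Their analysis needs propagation to be linear, and so needs variation to be measured by the squared loss. Other losses are in wide use, including robust losses, $p$-Laplacians \cite{elalaoui,flores} and the Kullback--Leibler loss of measure propagation \cite{mp}. The paper \cite{tc} ends by asking whether sketching can serve such methods. In this paper we determine which losses it can serve.

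Linearity turns out to be unnecessary. What matters is how quickly the loss $\phi$ approaches a parabola at the origin. If $\phi'(t)=ct+O(t^2)$ with $c>0$, then the scores are within a constant factor of the squared-loss scores, and they can be sketched. If moreover $\ln\phi''$ is Lipschitz, one can simply hash the labels and run the nonlinear propagation on the buckets. The constants depend on the loss alone, and not on the size, degrees, weights or conditioning of the graph.

If the condition fails, however slightly, the nonlinearity can be accumulated until a graph computes the majority of three inputs. We use this to give a node score about $1/2$ on any chosen set of labels and about $0$ on the others. No data structure can compress such scores. The same construction gives a conditional lower bound of $|E|m^{1-o(1)}$ on the time needed to find top labels, and a separate argument gives this bound for measure propagation.

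\section{Related Work}

Ravi and Diao \cite{ravi} replace the count-min sketch by a streaming summary of frequent labels, again for the squared loss. Sketches have also been used for personalized PageRank \cite{sarlos} and for diffusions based on reachability and distance \cite{cohen}. Work on $p$-Laplacian solvers \cite{flores,livne} addresses the dependence on the size of the graph. We know of no earlier characterization of the losses for which the dependence on $m$ can be removed.

The closest mathematical work is on nonlinear harmonic measure. For homogeneous nonlinear averages on infinite directed trees, a union of null sets can have positive measure \cite{ary,klw}. The same is true of $p$-harmonic measure in the half-plane \cite{lmw}. These results show that additivity fails for scale-invariant rules. We allow losses that are not scale-invariant, locate the exact point at which additivity up to a constant is lost, and derive space and time bounds on finite undirected graphs.

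Scellier and Mishra \cite{sm} show that resistor networks with diodes and amplifiers are universal approximators. We borrow their use of geometrically decreasing weights to make a network act in one direction. Our networks have no amplifiers, and we cannot choose their nonlinearity.

Several other tools are standard. Lemma~\ref{lem:exp} is a discrete form of the Cole--Hopf substitution for equations with quadratic gradient terms (see, e.g., \cite{koby}). Our smoothness condition is Bach's generalized self-concordance \cite{bach}. The second algorithm of Section~\ref{sec:method} has the two-phase shape of the isolating cuts method \cite{lp,akt}. The doubling step in Lemma~\ref{lem:tilt} goes back to Hyers \cite{hyers}, and the recursion in Theorem~\ref{thm:space} to Baker and Pixley \cite{bp}.

\section{Preliminaries}

\subsection{Count-Min Sketches}

A count-min sketch \cite{cm} of width $w$ and depth $d$ uses hash functions $h_1,\dots,h_d:[m]\to[w]$, drawn independently from a pairwise independent family. It represents $y\in\R_+^m$ by the sums $\sketch_{j,b}=\sum_{\ell:h_j(\ell)=b}y_\ell$, and estimates $y_\ell$ by $\min_j\sketch_{j,h_j(\ell)}$.

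Our lower bounds apply to a much wider class. A \emph{sketch with error $\epsilon$} consists of an encoder and a decoder that share random bits. The encoder sees the whole instance and writes a string at each node. From the string at a node and a label, the decoder must return the score of that label at that node to within $\epsilon$, with probability at least $2/3$.

\subsection{Graph-based Semi-Supervised Learning}

\subsubsection*{Notation}

Let $G=(V,E,W)$ be an undirected graph with $n$ nodes and positive weights. A set $S\subseteq V$ of seeds meets every component. Each seed $s$ has a label vector $Q_{s\cdot}\in[0,1]^m$ with $\|Q_{s\cdot}\|_1\le k$, where $k\ge1$. A \emph{blank} seed has the zero vector; equivalently, it carries one extra label. We write $Q_\ell$ for the column of label $\ell$. The notation $\tO$ hides factors polylogarithmic in $n$, $m$, $1/\epsilon$, $1/\delta$ and the ratio of the largest to the smallest weight.

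\subsubsection*{Propagation with a general loss}

A \emph{loss} is an even convex function $\phi:\R\to\R$ with $\phi(0)=0<\phi(t)$ for $t\ne0$. We write $\phi'$ for its right derivative. For $q\in\R^S$, let $Y[q]$ be the coordinatewise least minimizer of
\begin{equation}\label{eq:obj}
\mathcal E(y)=\sum_{uv\in E}W_{uv}\,\phi(y_u-y_v)\qquad\text{subject to } y|_S=q .
\end{equation}
The score of label $\ell$ at node $v$ is $Y_{v\ell}=Y[Q_\ell]_v$. For the squared loss we write $H[q]$ and $H_{v\ell}$. This is the harmonic method \cite{zhu}. The map $H$ is linear and takes convex combinations of seed values, so $\sum_\ell H_{v\ell}\le k$. Modified Adsorption \cite{mad} also has the form \eqref{eq:obj}, since its seed and prior terms are edges to additional clamped nodes.

\begin{lemma}\label{lem:basic}
The least minimizer exists, and:
(i) $q\le q'$ implies $Y[q]\le Y[q']$;
(ii) $Y[q+c]=Y[q]+c$ for constant $c$;
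(iii) $Y[1-q]\le1-Y[q]$;
(iv) clamping further nodes to their values in $Y[q]$ leaves the solution unchanged.
\end{lemma}

\begin{proof}
This is the usual lattice argument \cite{topkis}. Convexity gives $\mathcal E(y\wedge y')+\mathcal E(y\vee y')\le\mathcal E(y)+\mathcal E(y')$, edge by edge. So if $q\le q'$ and $y,y'$ are minimizers for $q,q'$, then $y\wedge y'$ is a minimizer for $q$. Taking $q=q'$ shows that the compact set of minimizers has a least element, and the general case gives (i). Translation gives (ii). Since $\phi$ is even, $1-Y[q]$ is a minimizer for $1-q$, which gives (iii). Every minimizer of the problem in (iv) is a minimizer of the original problem, which gives (iv).
\end{proof}

In particular, scores lie in $[0,1]$, and $q\mapsto Y[q]$ is $1$-Lipschitz in the maximum norm. We use two conditions on the loss.
\begin{itemize}
\item $\phi$ is \emph{near-quadratic} if $\phi'(t)=ct+O(t^2)$ as $t\downarrow0$, for some $c>0$.
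\item $\phi$ is \emph{$\lambda$-smooth} if it is twice differentiable, $\phi''>0$, and $\ln\phi''$ is $\lambda$-Lipschitz on $[-1,1]$.
\end{itemize}
The second condition implies the first. We put $C_\lambda=(e^\lambda-1)/\lambda$ and $C_0=1$.

\section{Using Count-Min Sketch with a Nonlinear Loss}\label{sec:method}

The first algorithm, \Sketch, treats each bucket as one label. For every row $j$ and bucket $b$ it computes $Y[q^{j,b}]$, where
\[
q^{j,b}=\min\Big(1,\sum_{\ell:\,h_j(\ell)=b}Q_\ell\Big).
\]
It estimates $Y_{v\ell}$ by $\hat Y_{v\ell}=\min_jY[q^{j,h_j(\ell)}]_v$. The $wd$ numbers at a node are no longer a linear function of its scores.

The second algorithm, \Screen, uses the squared loss to decide where each label needs to be computed. It has a threshold $\tau\in(0,1)$ and two steps.
\begin{enumerate}
\item Arrange the labels as the leaves of a balanced binary tree, as in the heavy-hitters search of \cite{cm}. For each level, treat each subtree as one label and run \MadSketch{} with $w=\lceil4ek/\tau\rceil$ and $d=\lceil\ln(2nm/\delta)\rceil$. Solve the linear systems to additive accuracy $\tau/4$. Each node $v$ then descends the tree, entering a subtree only if its estimate is at least $3\tau/4$. Let $L_v$ be the set of leaves reached.
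\item For each label $\ell$, clamp to zero every non-seed node $v$ with $\ell\notin L_v$. Solve \eqref{eq:obj} with seed values $Q_\ell$ on the remaining nodes, and call the result $\hat Y_{\cdot\ell}$.
\end{enumerate}

Both algorithms reduce the task to single-label problems. Suppose $c\le\phi''\le\kappa c$ on $[-1,1]$, and extend $\phi$ quadratically outside this interval, which does not change the solution. Then gradient descent preconditioned by the Laplacian solves a single-label problem to inverse polynomial accuracy with $\tO(\kappa)$ Laplacian solves, each of which takes near-linear time \cite{st}. For a $\lambda$-smooth loss we may take $\kappa=e^\lambda$.

\section{Analysis}

Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Let $\phi$ be a loss that is strictly convex in a neighborhood of $0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ is near-quadratic.
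\item[(b)] There is a constant $C$ such that $C^{-1}H_{v\ell}\le Y_{v\ell}\le CH_{v\ell}$ for every instance and all $v,\ell$.
\item[(c)] For all $k$ and $\epsilon$, there is a sketch with error $\epsilon$ that uses $O\big(\frac k\epsilon\log\frac m\epsilon\big)$ bits per node.
\item[(d)] For $k=1$ and some $\epsilon<1/4$, there is a sketch with error $\epsilon$ that uses $o(m)$ bits per node.
\end{enumerate}
\end{theorem}

Under (b), at most $Ck/\epsilon$ scores at a node exceed $\epsilon$, and storing them gives (c). Clearly (c) implies (d). Theorem~\ref{thm:screen} shows that (a) implies (b), and Theorem~\ref{thm:space} shows that (d) implies (a).

\subsection{Smooth losses}

Both upper bounds rest on one comparison. For positive edge weights $a$, let $H_a$ denote the squared-loss solution with weights $a$.

\begin{lemma}\label{lem:exp}
Let $\lambda>0$ and $z\in[0,1]^V$. Suppose that at every non-seed node $v$ there are numbers $g_{vu}$ with $\sum_ua_{uv}g_{vu}=0$ and
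\begin{equation}\label{eq:sandwich}
\frac{1-e^{-\lambda s}}{\lambda}\le g_{vu}\le\frac{e^{\lambda s}-1}{\lambda},\qquad\text{where } s=z_u-z_v .
\end{equation}
Then $e^{-\lambda}C_\lambda H_a[z|_S]\le z\le C_\lambda H_a[z|_S]$.
\end{lemma}

\begin{proof}
Let $f=(e^{\lambda z}-1)/\lambda$. At a non-seed node $v$,
\[
\sum_ua_{uv}(f_u-f_v)=e^{\lambda z_v}\sum_ua_{uv}\frac{e^{\lambda(z_u-z_v)}-1}{\lambda}\ge e^{\lambda z_v}\sum_ua_{uv}g_{vu}=0 .
\]
So $f$ is subharmonic, and $f\le H_a[f|_S]$ by the maximum principle. Since $z\le f\le C_\lambda z$, the upper bound follows. In the same way, $\tilde f=(1-e^{-\lambda z})/\lambda$ is superharmonic, and $e^{-\lambda}C_\lambda z\le\tilde f\le z$ gives the lower bound.
\end{proof}

\begin{theorem}\label{thm:sketch}
Let $\phi$ be $\lambda$-smooth, $w\ge eC_\lambda k/\epsilon$ and $d\ge\ln(m/\delta)$. At each node $v$, with probability at least $1-\delta$, \Sketch{} satisfies $Y_{v\ell}\le\hat Y_{v\ell}\le Y_{v\ell}+\epsilon$ for all labels $\ell$.
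\end{theorem}

\begin{proof}
We may assume $\lambda>0$, since the case $\lambda=0$ follows by taking limits. Fix a label $\ell$ and a row $j$. Let $q=q^{j,h_j(\ell)}$, $y=Y[Q_\ell]$ and $z=Y[q]-y$. Since $Q_\ell\le q\le1$, Lemma~\ref{lem:basic} gives $0\le z\le1$. This proves the lower bound.

Define $a_{uv}=W_{uv}\,\phi''(y_u-y_v)$. These weights depend on $\ell$ but not on the hash function. Subtracting the optimality conditions of $y$ and $y+z$ at a non-seed node $v$ gives $\sum_ua_{uv}g_{vu}=0$, where
\[
g_{vu}=\frac{\phi'(t+s)-\phi'(t)}{\phi''(t)}=\int_0^s\frac{\phi''(t+r)}{\phi''(t)}\,dr,\qquad t=y_u-y_v,\quad s=z_u-z_v .
\]
Both $t$ and $t+s$ lie in $[-1,1]$, so the integrand lies between $e^{-\lambda|r|}$ and $e^{\lambda|r|}$. This gives \eqref{eq:sandwich}, and hence $z\le C_\lambda H_a[q-Q_\ell]$.

Each other label collides with $\ell$ with probability $1/w$, so each entry of $q-Q_\ell$ has expectation at most $k/w$. As $H_a$ is a fixed averaging operator, $\mathbb E z_v\le C_\lambda k/w\le\epsilon/e$. By Markov's inequality, $z_v>\epsilon$ in all $d$ rows with probability at most $e^{-d}$. A union bound over the labels completes the proof.
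\end{proof}

For $\lambda=0$ these are exactly the width and depth in Theorem~2 of \cite{tc}. The proof is unchanged if different edges have different $\lambda$-smooth losses.

\subsection{Near-quadratic losses}

To analyze \Screen{} we use the basic count-min bound.

\begin{lemma}[Cormode and Muthukrishnan \cite{cm}]\label{lem:cm}
For $y\in\R^m_+$ and any $\ell$, the count-min estimate of $y_\ell$ is at least $y_\ell$. With probability at least $1-e^{-d}$, it is at most $y_\ell+(e/w)\|y\|_1$.
\end{lemma}

\begin{theorem}\label{thm:screen}
If $\phi$ is near-quadratic, there is a constant $C\geq1$ such that $C^{-1}H_{v\ell}\le Y_{v\ell}\le CH_{v\ell}$ on every instance. With $\tau=\epsilon/C$, \Screen{} satisfies the following with probability at least $1-\delta$.
\begin{itemize}
\item $Y_{v\ell}-\epsilon\le\hat Y_{v\ell}\le Y_{v\ell}$ and $|L_v|\le4Ck/\epsilon$ for all $v$ and $\ell$.
\item Step 1 takes $\tO(k|E|/\epsilon)$ time, and the $m$ problems of Step 2 have at most $8Ck|E|/\epsilon$ edges in total.
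\end{itemize}
\end{theorem}

\begin{proof}
Scale $\phi$ so that $c=1$. Choose $K\ge1$ so that $|g-s|\le Ks^2$ for all $s\in[-1,1]$ and all subgradients $g\in\partial\phi(s)$, and put $\lambda=4K$. We claim that every such pair $(s,g)$ satisfies \eqref{eq:sandwich}. By symmetry we may take $s\ge0$. The upper bound follows from $e^x\ge1+x+x^2/2$. For $s\le2/\lambda$, the lower bound follows from $1-e^{-x}\le x-x^2/4$, which holds on $[0,2]$. For $s>2/\lambda$, it follows from $g\ge\phi'(2/\lambda)\ge1/\lambda$.

Optimality at a non-seed node $v$ gives subgradients $g_{vu}\in\partial\phi(Y_{u\ell}-Y_{v\ell})$ with $\sum_uW_{uv}g_{vu}=0$. Lemma~\ref{lem:exp} now proves the first statement, with $C=e^\lambda$.

There are fewer than $2nm$ pairs of a node and a subtree. By Lemma~\ref{lem:cm}, with probability at least $1-\delta$ every estimate in Step~1 exceeds the true total of $H_{v\cdot}$ on its subtree by an amount in $[-\tau/4,\tau/2]$. So a subtree with total at least $\tau$ is entered, and an entered subtree has total at least $\tau/4$. Hence $v$ enters at most $4k/\tau$ subtrees per level, and $|L_v|\le4k/\tau$. Step~1 solves $\tO(k/\tau)$ Laplacian systems. The problems of Step~2 have at most $\sum_v|L_v|\deg(v)\le8k|E|/\tau$ edges.

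Finally, if $\ell\notin L_v$ then $H_{v\ell}<\tau$, so $Y_{v\ell}\le\epsilon$. Clamping these nodes to their true scores would not change the solution, by Lemma~\ref{lem:basic}(iv). Clamping them to zero lowers the boundary values by at most $\epsilon$, and so lowers the solution by at most $\epsilon$.
\end{proof}

Neither upper bound assumes anything about the graph, and Theorem~\ref{thm:screen} does not need strict convexity.

\subsection{All other losses}\label{sec:other}

Let $\phi$ be strictly convex near $0$. Replacing every edge by a path of $R$ edges of the same weight has the effect of replacing $\phi(t)$ by $R\phi(t/R)$. This does not affect whether the loss is near-quadratic. So we assume from now on that $\phi$ is strictly convex on $[-1,1]$.

We first build directed circuits and then turn them into graphs. For a probability vector $\pi$, the \emph{gate} $M_\pi$ is
\[
M_\pi(a)=\arg\min_x\sum_j\pi_j\,\phi(x-a_j).
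\]
Its inputs will always lie in an interval of length at most $1$, so the minimizer is unique. Gates are monotone, commute with adding a constant, and satisfy $M_\pi(-a)=-M_\pi(a)$. Hence they are $1$-Lipschitz in the maximum norm. A \emph{circuit} is an acyclic composition of gates, and it inherits these properties. The gate with $\pi=(\frac12,\frac12)$ computes the exact midpoint of its inputs.

Let $g_\alpha(t)=M_{(\alpha,1-\alpha)}(t,0)$. For the squared loss this equals $\alpha t$. We measure the departure from that value by
\[
\Lambda(t)=\frac1{t^2}\sup_{0\le\alpha\le1}|g_\alpha(t)-\alpha t|,\qquad0<t\le1 .
\]
Note that $\Lambda(t)\le1/t$.

\begin{lemma}\label{lem:dist}
If $\phi$ is not near-quadratic, then $\limsup_{t\downarrow0}\Lambda(t)=\infty$.
\end{lemma}

\begin{proof}
Let $x,y>0$ and $t=x+y\le1$. For $\alpha=\phi'(x)/(\phi'(x)+\phi'(y))$, the optimality condition shows that $g_\alpha(t)=x$. Therefore
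\begin{equation}\label{eq:dist}
\left|\frac{\phi'(x)}{\phi'(x)+\phi'(y)}-\frac{x}{x+y}\right|\le t\,\Lambda(t).
\end{equation}
Suppose $\Lambda$ is bounded near $0$, and let $f(x)=\ln(\phi'(x)/x)$. Taking log-odds in \eqref{eq:dist} gives $|f(x)-f(y)|=O(y)$ for small $y$ and $x\in[y/2,y]$. Summing over dyadic scales extends this to all $0<x\le y$. So $f$ has a finite limit $\ln c$ at $0$, and $f(y)=\ln c+O(y)$. That is, $\phi'(y)=cy+O(y^2)$.
\end{proof}

We will run a circuit on three input patterns at once, so that each gate has a value in $\R^3$, computed coordinatewise. A linear gate cannot leave a half-space that contains its inputs. The next lemma shows that a nonlinear gate can, and by how much.

\begin{lemma}\label{lem:tilt}
Let $0<t\le1$, and let $\xi\in\R^3$ have positive entries. There are a probability vector $\pi$ and vectors $v^1,v^2,v^3\in[-t,t]^3$ such that $M_\pi(v^1,v^2,v^3)=0$ and
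\[
\langle\xi,v^j\rangle\ge\tfrac14\,t^2\Lambda(t)\min_i\xi_i\qquad\text{for } j=1,2,3 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=t^2\Lambda(t)$ and $e(\alpha)=g_\alpha(t)-\alpha t$. Reflection gives $e(1-\alpha)=-e(\alpha)$, so some $\alpha\le1/2$ has $|e(\alpha)|\ge7\Delta/8$. Then $|e(2\alpha)-2e(\alpha)|\ge3\Delta/4$. Put $\pi=(\alpha,\alpha,1-2\alpha)$, $M=M_\pi$, $a=(t,0,0)$ and $b=(0,t,0)$. Since $M(a)=M(b)=g_\alpha(t)$ and $M(a+b)=g_{2\alpha}(t)$,
\[
|M(a+b)-M(a)-M(b)|\ge3\Delta/4 .
\]
Say $\xi_3$ is the smallest entry of $\xi$, and put $r_i=\xi_3/\xi_i\le1$. Consider the $3\times3$ arrays with the following rows:
\[
X_1=\begin{pmatrix}r_1a\\ r_2b\\ -a-b\end{pmatrix},\qquad
X_2=\begin{pmatrix}r_1a\\ 0\\ -a\end{pmatrix},\qquad
X_3=\begin{pmatrix}0\\ r_2b\\ -b\end{pmatrix}.
\]
All their columns are orthogonal to $\xi$. Let $M(X_i)\in\R^3$ be obtained by applying $M$ to each row, and let $s_i=\langle\xi,M(X_i)\rangle$. Then
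\[
s_1-s_2-s_3=-\xi_3\big(M(a+b)-M(a)-M(b)\big),
\]
so $|s_i|\ge\xi_3\Delta/4$ for some $i$. Negating $X_i$ if necessary, we may assume $s_i\le-\xi_3\Delta/4$. Let $v^j$ be column $j$ of $X_i$ minus $M(X_i)$. Then $M(v^1,v^2,v^3)=0$ and $\langle\xi,v^j\rangle=-s_i$. Each row of $X_i$ lies in an interval of length $t$, so $v^j\in[-t,t]^3$.
\end{proof}

This displacement has order $\Lambda(t)t^2$. The error from replacing a curved surface by its tangent plane has order $t^2$. When $\Lambda(t)$ is large the displacement dominates, and this is the source of the threshold in Theorem~\ref{thm:main}.

\begin{lemma}[Majority]\label{lem:maj}
Let $0<\eta\le1/10$ and $\Lambda(t)\ge60/\eta^3$. There is a circuit with three inputs, $O(t^{-7})$ gates and depth $O(t^{-2})$ whose output on every input in $\{0,\frac12\}^3$ is within $3\eta$ of the majority value.
\end{lemma}

\begin{proof}
Constant inputs are reproduced exactly, and circuits commute with $x\mapsto\frac12-x$. So it suffices to get output at most $3\eta$ on the three patterns in which exactly one input equals $\frac12$. On these patterns, input $j$ has the value $e_j/2\in\R^3$. We construct a gate whose value is close to $(\eta,\eta,\eta)$.

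For $x\in(0,\infty)^3$, let $P(x)=\sum_i1/x_i$. We work backwards from $(\eta,\eta,\eta)$ and maintain $P\le3/\eta$, which implies $x_i\ge\eta/3$. Note that $t\le1/\Lambda(t)\le\eta^3/60$. Call $x$ \emph{terminal} if $\sum_ix_i\ge\frac12$.

Let $x$ be non-terminal. Apply Lemma~\ref{lem:tilt} with $\xi_i=x_i^{-2}\ge4$. Each of the resulting vectors $v=v^j$ satisfies $|v_i|\le t\le x_i/2$, so
\[
P(x+v)=P(x)-\langle\xi,v\rangle+\sum_i\frac{v_i^2}{x_i^2(x_i+v_i)}
\le P(x)-\Lambda(t)t^2+2t^2P(x)^3\le P(x)-\frac{6t^2}{\eta^3}.
\]
Round $x+v^j$ up to a point $x^j$ of the grid $t^2\mathbb Z^3$, which can only lower $P$. Then
\begin{equation}\label{eq:parents}
P(x^j)\le P(x)-6t^2/\eta^3,\qquad\|x^j-x\|_\infty\le2t,\qquad\|M_\pi(x^1,x^2,x^3)-x\|_\infty\le t^2 .
\end{equation}
We represent $x$ by a gate $M_\pi$ whose inputs represent $x^1,x^2,x^3$, and we use one gate per point. Since $P$ is positive, a terminal point is reached within $\eta^2/(2t^2)$ steps. There are $O(t^{-6})$ points in all.

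A terminal point that is reached has $\sum_ix_i\le\frac12+6t$. So it is within $6t$ of a convex combination of $e_1/2,e_2/2,e_3/2$. A complete binary tree of midpoint gates, with between $1/\eta$ and $2/\eta$ leaves, produces this combination to within $\eta/2$. Thus every terminal point is represented with error at most $\eta$.

Gates are $1$-Lipschitz, so each non-terminal step adds at most $t^2$ to the error. These steps add at most $\eta^2/2\le\eta$ in total. Every coordinate of the output is therefore at most $3\eta$.
\end{proof}

The proof still works if the last bound in \eqref{eq:parents} is relaxed to $10t^2$. In particular, the weights $\pi$ can be taken rational.

We now pass to undirected graphs. For $0<\zeta\le1$, let
\[
\sigma(\zeta)=\min\big\{\phi(x)+\phi(y)-2\phi(\tfrac{x+y}2):\ x,y\in[-1,1],\ |x-y|\ge\zeta\big\}>0 .
\]
The \emph{level} of a gate is the length of the longest path to it from an input.

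\begin{lemma}\label{lem:undirected}
Take a circuit with $s$ gates and depth $D$, and let $\rho\le\min\{1,\sigma(\zeta)/(2s\phi(1))\}$. Make its inputs seeds with values in $[0,1]$. Join each gate $M_\pi$ of level $i$ to its $j$-th input by an undirected edge of weight $\rho^i\pi_j$. Then the solution of \eqref{eq:obj} is within $D\zeta$ of the circuit value at every gate. This remains true if an output gate of level $D$ has further edges, of total weight at most $s\rho^{D+1}$, to nodes with values in $[0,1]$.
\end{lemma}

\begin{proof}
Let $y$ be the solution, and let $v$ be a gate of level $i$ with inputs $u_j$. Divide the terms of \eqref{eq:obj} that involve $v$ by $\rho^i$. This shows that $y_v$ minimizes $F+F_1$, where $F(x)=\sum_j\pi_j\phi(x-y_{u_j})$ and $F_1$ collects the other edges at $v$. Those edges have total weight at most $s\rho$, so $0\le F_1\le\sigma(\zeta)/2$ on $[0,1]$. If $x^*$ minimizes $F$, it follows that
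\[
F(y_v)+F(x^*)-2F\big(\tfrac{y_v+x^*}2\big)\le F(y_v)-F(x^*)\le\sigma(\zeta)/2 .
\]
Hence $|y_v-x^*|<\zeta$. Induction on the level completes the proof.
\end{proof}

\begin{theorem}\label{thm:space}
Let $\phi$ be strictly convex near $0$ and not near-quadratic. Let $\epsilon'>0$ and $A_1,\dots,A_N\subseteq[m]$. There is a graph with one seed per label, one blank seed, and nodes $v_1,\dots,v_N$ such that
\[
\big|Y_{v_i\ell}-\tfrac12\mathbf 1[\ell\in A_i]\big|\le\epsilon'\qquad\text{for all } i,\ell .
\]
Consequently, every sketch with error $\epsilon<1/4$ needs $\Omega(m)$ bits per node.
\end{theorem}

\begin{proof}
Say that a gate \emph{carries} $A$ if its value is $\frac12$ for the labels in $A$ and $0$ for the others. If $|A|\le2$, a midpoint of two seeds carries $A$. Otherwise, split $A$ into three parts of nearly equal size, and recursively carry the three unions of two parts. A label in $A$ lies in two of these unions, and a label outside $A$ lies in none. So the exact majority of the three gates carries $A$.

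Each step multiplies $|A|-2$ by at most $2/3$. The recursion therefore has depth $h\le\log_{3/2}m+1$ and uses $O(m^3)$ majorities. Implement them by Lemma~\ref{lem:maj} with $\eta=\min\{1/10,\epsilon'/(6h)\}$; a suitable $t$ exists by Lemma~\ref{lem:dist}. Circuits are $1$-Lipschitz, so the total error is at most $3\eta h\le\epsilon'/2$. Do this for each $A_i$, and apply Lemma~\ref{lem:undirected} with $\zeta=\epsilon'/(2D)$.

If $\epsilon+\epsilon'<1/4$, then the string at $v_i$ reveals whether any given $\ell$ is in $A_i$, with probability at least $2/3$. For an arbitrary set $A_i$ this requires $\Omega(m)$ bits, by the one-way communication bound for the index function \cite{knr}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The constants $1/2$ and $1/4$ cannot be improved, as a binary output code \cite{ecoc} shows.

\begin{corollary}\label{cor:half}
For any loss and $k=1$, each node has at most one label with score above $1/2$. It can be found at all nodes from $\lceil\log_2m\rceil$ single-label problems. In particular, there is a sketch with error $1/4$ and $O(\log m)$ bits per node.
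\end{corollary}

\begin{proof}
Number the labels from $0$, and let $q^j$ be the sum of $Q_\ell$ over the labels whose $j$-th bit is $1$. Suppose $Y_{v\ell}>1/2$. If bit $j$ of $\ell$ is $1$, then $q^j\ge Q_\ell$, so $Y[q^j]_v>1/2$. Otherwise $q^j\le1-Q_\ell$, so $Y[q^j]_v<1/2$ by Lemma~\ref{lem:basic}. This determines $\ell$. The sketch stores $\ell$ if it exists, and answers $3/4$ for $\ell$ and $1/4$ for every other label.
\end{proof}

The graphs of Theorem~\ref{thm:space} have widely varying weights. For $p$-Laplacians, small unweighted graphs already rule out every space bound that is polynomial in $1/\epsilon$, $\log m$ and $\log n$.

\begin{theorem}\label{thm:unweighted}
Let $\phi(t)=|t|^p$ with $p>1$ and $p\ne2$, and let $\gamma>0$. On unweighted graphs with $m^{O(1)}$ nodes and $k=1$, every sketch with error below $m^{-\gamma}/2$ needs $\Omega(m)$ bits per node.
\end{theorem}

\begin{proof}
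Fix a small constant $\eta$. Take the circuit of Lemma~\ref{lem:maj} with rational weights; its size $s$ and depth $D$ are constants. Choose a rational $\rho$ as in Lemma~\ref{lem:undirected} for $\zeta=\eta/D$. For $A\subseteq[m]$, build the recursion tree of Theorem~\ref{thm:space}, with a separate copy of the circuit for each majority. Give the edges of the midpoint gates at the leaves weight $1/2$. Weight a copy at height $i\ge1$ as in Lemma~\ref{lem:undirected}, multiplied by $\rho^{(i-1)D}$. No seed in this graph has a label outside $A$, so those labels have score $0$.

Suppose two inputs of a copy have score at least $b$ for some label. By Lemma~\ref{lem:basic}, its output is at least the value obtained by clamping these two inputs to $b$ and all other outside neighbors to $0$. By homogeneity, that value is $2b$ times the value for $b=\frac12$. By Lemmas~\ref{lem:maj} and~\ref{lem:undirected}, it is at least $2b(\frac12-4\eta)$. The same comparison gives score at least $1/4$ at a leaf for each label that it carries. So at the root every label in $A$ has score at least $\frac14(1-8\eta)^{\log_{3/2}m+1}$. This is at least $m^{-\gamma}$ for small $\eta$ and large $m$, so the sketch at the root reveals membership in $A$.

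After scaling, the weights are integers bounded by some $U=m^{O(1)}$. Replace each node by $U$ copies, and each edge of weight $W$ by a $W$-regular bipartite graph. Giving each copy the score of its original satisfies the optimality conditions of this unweighted graph.
\end{proof}

\subsection{Running time}

One might hope to find just the best label at each node quickly, even when the full scores cannot be stored. We show that this is unlikely.

The \emph{Orthogonal Vectors hypothesis} concerns vectors $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^r$ with $r=\lceil\log^2N\rceil$. It states that for no $\beta>0$ can a randomized algorithm decide in time $O(N^{2-\beta})$ whether some $a_\ell$ is orthogonal to some $b_i$. It follows from the randomized Strong Exponential Time Hypothesis \cite{williams}. We may assume that no $b_i$ is zero. For a set of vectors $a_\ell$, write $A_j=\{\ell:a_{\ell j}=0\}$. The vectors orthogonal to $b_i$ are those indexed by $\bigcap_{j:\,b_{ij}=1}A_j$.

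Call a loss \emph{polynomially non-quadratic} if it is strictly convex on $[-1,1]$, it can be evaluated there to $b$ bits in time $b^{O(1)}$, and there is $\gamma>0$ such that $\Lambda(t)\ge t^{-\gamma}$ and $\sigma(t)\ge t^{1/\gamma}$ for all small $t$.

\begin{theorem}\label{thm:time}
Assume the Orthogonal Vectors hypothesis. Let $\phi$ be polynomially non-quadratic, $\epsilon<1/2$ and $\beta>0$. No algorithm running in time $|E|^{1+o(1)}m^{1-\beta}$ returns, for every node, a label whose score is within $\epsilon$ of the largest score at that node. This holds for $k=1$ and for weights with polylogarithmically many bits.
\end{theorem}

\begin{proof}
Split the vectors $a_\ell$ into groups of $m=\lceil N^{1/3}\rceil$, and use the members of one group as labels. Carry $A_1,\dots,A_r$ as in Theorem~\ref{thm:space}. If two gates carry $A$ and $B$, then their majority with the blank seed carries $A\cap B$. So for each $i$, a balanced tree of at most $r$ majorities carries the set of labels orthogonal to $b_i$. Altogether there are $\tO(N)$ majorities, nested to depth $O(\log N)$.

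Let $\epsilon'=(\frac12-\epsilon)/3$. To get error $\epsilon'$, it suffices to take $1/\eta=O(\log N)$ in Lemma~\ref{lem:maj}. Then $1/t$, and with it the size of the majority circuit, is polylogarithmic in $N$.

This circuit can also be found in polylogarithmic time. By the argument of Lemma~\ref{lem:undirected}, changing a gate's objective uniformly by at most $\sigma(t^2)/4$ moves its output by at most $t^2$. So $\pi$ may be restricted to a grid of mesh $t^{O(1)}$, and $M_\pi$ can be evaluated to within $t^2$ in time $t^{-O(1)}$. Exhaustive search over grid points and weights then satisfies \eqref{eq:parents} with last bound $10t^2$.

Lemma~\ref{lem:undirected} gives a graph with $\tO(N)$ edges, whose weights have $O(D\log(1/\rho))=\log^{O(1)}N$ bits. At the node for $b_i$, orthogonal labels have score at least $\frac12-\epsilon'$, and the others have score at most $\epsilon'$. This gap exceeds $\epsilon$. So the returned label is orthogonal to $b_i$ whenever any label is, and we can check it directly. Over all groups, the time is $(N/m)N^{1+o(1)}m^{1-\beta}=N^{2-\beta/3+o(1)}$.
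\end{proof}

By Corollary~\ref{cor:half}, the same task with $\epsilon=1/2$ needs only $\lceil\log_2m\rceil$ single-label problems.

\subsection{Measure propagation}

Measure propagation \cite{mp} couples the labels by requiring a probability distribution $p_v$ at each node. Suppose each seed $s$ has one label $\ell_s$, and the optional entropy term has coefficient zero. Absorbing the regularization parameter into the weights, the objective is
\[
\mathcal C(p)=-\sum_{s\in S}\ln p_s(\ell_s)+\sum_{uv\in E}W_{uv}\,J(p_u,p_v),\qquad J(x,y)=\KL(x\|y)+\KL(y\|x).
\]
Here space is no obstacle, since a distribution has at most $1/\epsilon$ entries above $\epsilon$. However, even a nearly certain label is hard to find.

\begin{theorem}\label{thm:mp}
Assume the Orthogonal Vectors hypothesis, and let $\beta>0$. No algorithm running in time $|E|^{1+o(1)}m^{1-\beta}$ returns the most probable label at every node where a minimizer of $\mathcal C$ gives some label probability at least $0.99$. This holds with only two distinct weights, each with polylogarithmically many bits.
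\end{theorem}

\begin{proof}
Take any subset of the vectors $a_\ell$ as labels. Discard each $j$ with $A_j=\emptyset$, together with every $b_i$ that has $b_{ij}=1$. Create a hub for each remaining $j$. For each $\ell\in A_j$, attach to hub $j$ a new seed with label $\ell$, by an edge of weight $\mu$. For each $b_i$, create a query node, joined with weight $\rho$ to the hubs $j$ with $b_{ij}=1$. Let $T=4Nr$, which bounds $m$ and the numbers of nodes and edges. Put
\[
\mu=T^{-2},\qquad L=\lceil r\ln^2T\rceil,\qquad\rho=2^{-L}.
\]
Let $p$ be any minimizer and let $N$ be large. We show that a query with exactly one orthogonal label gives that label probability $1-o(1)$.

For $\theta\le1/2$, \emph{$\theta$-mixing} replaces every $p_v$ by $(1-\theta)p_v+\theta/m$. By joint convexity it increases no $J$. It makes every $J$ at most $2\ln(m/\theta)$, and it increases each seed term by at most $2\theta$. Let $F$ be the part of $\mathcal C$ that involves no query node, and let $F^*$ be its minimum. Extend a minimizer of $F$ arbitrarily to the query nodes and apply $\rho$-mixing. Comparing $p$ with the result gives
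\begin{equation}\label{eq:near}
F(p)\le\mathcal C(p)\le F^*+\Delta,\qquad\Delta=4T^2\rho .
\end{equation}

\emph{Labels in $A_j$ are not too rare at hub $j$.} Start with each seed concentrated on its own label and apply $\mu$-mixing. This shows that $F^*=O(T\mu\ln T)=o(1)$, so $p_s(\ell_s)\ge1/2$ for every seed. Now let $s$ be a seed of hub $j$, and apply $(\mu/T)$-mixing to $p$. The resulting value of $F$ is at least $F^*$, so \eqref{eq:near} gives
\[
\mu J(p_s,p_j)\le\Delta+2\mu+2\mu\ln(mT/\mu).
\]
Thus $J(p_s,p_j)=O(\ln T)$. Also $\KL(p_s\|p_j)\ge\frac12\ln(1/p_j(\ell_s))-\ln m$. Hence
\begin{equation}\label{eq:in}
\ln(1/p_j(\ell))=O(\ln T)\qquad\text{for }\ell\in A_j .
\end{equation}

\emph{Other labels are very rare at hub $j$.} Fix a seed $s$ of hub $j$. Let $x$ and $y$ be the masses that $p_s$ and $p_j$ place outside $A_j$. At the hub and at all its seeds, move all mass outside $A_j$ to $\ell_s$. By the data processing inequality, no term of $F$ increases. By \eqref{eq:near}, no term can therefore decrease by more than $\Delta$.

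The seed term of $s$ decreases by at least $\ln(1+x)\ge x/2$, so $x\le2\Delta$. By the chain rule, $\KL(p_j\|p_s)$ decreases by $y+p_j(\ell_s)$ times the divergence between the two distributions conditioned on the merged labels. Under this conditioning, the complement of $A_j$ has probability at least $y$ for $p_j$ and at most $2x$ for $p_s$. Pinsker's inequality gives $2\mu y(y-2x)_+^2\le\Delta$. So $y\le4\Delta+(\Delta/\mu)^{1/3}\le2^{-L/4}$, and
\begin{equation}\label{eq:out}
\ln(1/p_j(\ell))\ge L/6\qquad\text{for }\ell\notin A_j .
\end{equation}

\emph{The query node.} Let $v$ be a query with exactly one orthogonal label $\ell^*$. Put $c(\ell)=\sum_{j\sim v}\ln(1/p_j(\ell))$. By \eqref{eq:in} and \eqref{eq:out}, $c(\ell^*)=O(r\ln T)$ and $c(\ell)\ge L/6$ for $\ell\ne\ell^*$. Writing $\mathrm{Ent}$ for entropy, the distribution $p_v$ minimizes
\[
\sum_{j\sim v}J(z,p_j)=\langle z,c\rangle-\deg(v)\,\mathrm{Ent}(z)+\sum_{j\sim v}\KL(p_j\|z).
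\]
Moving from $p_v$ to $(p_v+e_{\ell^*})/2$ increases the last two terms by at most $r(\ln m+1)$ in total. So $\langle p_v,c\rangle\le c(\ell^*)+2r(\ln m+1)$. It follows that $1-p_v(\ell^*)=O(r\ln T/L)=o(1)$.

It remains to make the orthogonal label unique, which we do by subsampling \cite{vv}. For $i=1,\dots,\lceil\log_2N\rceil+1$, keep each $a_\ell$ independently with probability $2^{-i}$, run the algorithm, and check the returned labels. If a query has $u\ge1$ orthogonal vectors and $2u\le2^i<4u$, then exactly one is kept with probability at least $1/8$. A constant number of repetitions therefore decides the instance, in time $N^{2-\beta+o(1)}$.
\end{proof}

\section{Examples}

Table~\ref{tab} applies the results to common losses.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Loss & Class & Outcome\\
\hline
$\ln\cosh t$, \ $\sqrt{h^2+t^2}-h$ & smooth & \Sketch{} works\\
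$t^2+|t|^p$, \ $p\ge3$ & smooth & \Sketch{} works\\
Huber & near-quadratic & \Screen{} works\\
\hline
$t^2+|t|^p$, \ $1\le p<3$, $p\ne2$ & not near-quadratic & $\Omega(m)$ bits; time $|E|m^{1-o(1)}$\\
$|t|^p$, \ $p>1$, $p\ne2$ & not near-quadratic & $\Omega(m)$ bits; time $|E|m^{1-o(1)}$\\
Measure propagation & coupled labels & time $|E|m^{1-o(1)}$\\
\hline
\end{tabular}
\caption{\label{tab}The time bounds assume the Orthogonal Vectors hypothesis and rational $p$.}
\end{table}

To check that the fourth and fifth rows are polynomially non-quadratic, put $x=t/3$ and $y=2t/3$ in \eqref{eq:dist}. This gives $\Lambda(t)=\Omega(t^{p-3})$ for $t^2+|t|^p$ with $2<p<3$, and $\Lambda(t)=\Omega(1/t)$ in the other cases. In all of them $\sigma(t)=\Omega(t^{\max(2,p)})$.

The Huber loss, with $\phi'(t)=\min(t,h)$ for $t\ge0$ and $h<1/4$, shows why a second algorithm is needed. Take a star with one leaf seed per label. Give label $\ell$ weight $m-\frac32$ and each other label weight $1$. The score of $\ell$ at the center is below $h$, but merging $\ell$ with any other label raises it above $1-h$. With fully random hash functions and $m\gg w\log(2d)$, \Sketch{} fails on this star with high probability.

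The constant $C_\lambda$ cannot be replaced by a polynomial in $\lambda$. The loss $\sqrt{h^2+t^2}-h$ is $\lambda$-smooth for $\lambda=3/(2h)$, and by scaling it has $\Lambda(h)=\Theta(\lambda)$. So Lemma~\ref{lem:maj} applies with $\eta=\Theta(\lambda^{-1/3})$. The proof of Theorem~\ref{thm:space} then makes any set of labels visible at one node, for $m=\exp(\Omega(\lambda^{1/3}))$.

\section{Conclusion}

Among edge losses that are strictly convex near zero, those that permit sketching are exactly those with $\phi'(t)=ct+O(t^2)$ and $c>0$. These are also exactly the losses whose scores always stay within a constant factor of the squared-loss scores. Any loss that can move the scores further than that needs space linear in the number of labels in the worst case. For $p$-Laplacians and measure propagation, the running time is conditionally linear in the number of labels as well.

Some cases remain open. The dichotomy does not cover losses with linear pieces arbitrarily close to zero, such as total variation. Our lower bounds for constant error use weights of superpolynomial ratio, and for polynomially bounded weights we have only Theorem~\ref{thm:unweighted}. Finally, the hard instances for measure propagation contain hubs, so a fast algorithm for bounded-degree graphs is not ruled out.

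\begin{small}
\begin{thebibliography}{99}

\bibitem{akt} A.~Abboud, R.~Krauthgamer, and O.~Trabelsi. Subcubic algorithms for Gomory--Hu tree in unweighted graphs. In \emph{STOC}, 2021.

\bibitem{ary} V.~Alvarez, J.~M. Rodr\'iguez, and D.~V. Yakubovich. Estimates for nonlinear harmonic ``measures'' on trees. \emph{Michigan Math. J.}, 49, 2001.

\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem{bp} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.}, 143, 1975.

\bibitem{cohen} E.~Cohen. Semi-supervised learning on graphs through reach and distance diffusion. arXiv:1603.09064, 2016.

\bibitem{cm} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55(1), 2005.

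\bibitem{ecoc} T.~G. Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{JAIR}, 2, 1995.

\bibitem{elalaoui} A.~El Alaoui, X.~Cheng, A.~Ramdas, M.~J. Wainwright, and M.~I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. In \emph{COLT}, 2016.

\bibitem{flores} M.~Flores, J.~Calder, and G.~Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. arXiv:1901.05031, 2019.

\bibitem{hyers} D.~H. Hyers. On the stability of the linear functional equation. \emph{PNAS}, 27, 1941.

\bibitem{klw} R.~Kaufman, J.~G. Llorente, and J.-M. Wu. Nonlinear harmonic measures on trees. \emph{Ann. Acad. Sci. Fenn. Math.}, 28:279--302, 2003.

\bibitem{koby} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Annals of Probability}, 28(2), 2000.

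\bibitem{knr} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8(1), 1999.

\bibitem{lp} J.~Li and D.~Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In \emph{FOCS}, 2020.

\bibitem{livne} O.~E. Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503, 2026.

\bibitem{lmw} J.~G. Llorente, J.~J. Manfredi, and J.-M. Wu. $p$-Harmonic measure is not additive on null sets. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 4:357--373, 2005.

\bibitem{ravi} S.~Ravi and Q.~Diao. Large scale distributed semi-supervised learning using streaming approximation. In \emph{AISTATS}, 2016.

\bibitem{sarlos} T.~Sarl\'os, A.~A. Bencz\'ur, K.~Csalog\'any, D.~Fogaras, and B.~R\'acz. To randomize or not to randomize: space optimal summaries for hyperlink analysis. In \emph{WWW}, 2006.

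\bibitem{sm} B.~Scellier and S.~Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

\bibitem{st} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35(3), 2014.

\bibitem{mp} A.~Subramanya and J.~Bilmes. Semi-supervised learning with measure propagation. \emph{JMLR}, 12:3311--3370, 2011.

\bibitem{tc} P.~P. Talukdar and W.~Cohen. Scaling graph-based semi supervised learning to large number of labels using count-min sketch. In \emph{AISTATS}, 2014. arXiv:1310.2959.

\bibitem{mad} P.~P. Talukdar and K.~Crammer. New regularized algorithms for transductive learning. In \emph{ECML-PKDD}, 2009.

\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2), 1978.

\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.

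\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 2005.

\bibitem{zhu} X.~Zhu, Z.~Ghahramani, and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{ICML}, 2003.

\end{thebibliography}
\end{small}

\end{document}
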